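# The CD Statistic for Common Correlated Effects Residuals in Panels of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juodis and Reese (2022) expand the CD statistic of common correlated effects (CCE) residuals up to a remainder that vanishes only if $\sqrt T\ll N\ll T^2$. We derive an expansion and a normal limit that allow any relative growth of $N$ and $T$, as well as estimated slopes. For $N=o(T^2)$, redundant cross-section averages are also allowed. The expansion contains a bias of order $N/T^{3/2}$, caused by skewness, which is missing from the earlier result. We then construct a feasible, non-randomized statistic that is asymptotically standard normal whenever $\min(N,T)\to\infty$. It requires neither the number of factors nor heteroscedasticity, and it has power against local network dependence.

## 1 Introduction

After common factors have been removed from a panel, it is customary to check the residuals with the CD test of Pesaran (2004, 2015). Juodis and Reese (2022), henceforth JR, showed that this practice suffers from an incidental parameters problem. Their main result, Theorem 2, concerns the CCE residuals of Pesaran (2006). It splits the statistic into a U-statistic, a bias of order $\sqrt T$, and a remainder of order
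$$R_{N,T}=N^{-1/2}\vee T^{-1/2}\vee \sqrt T/N\vee \sqrt N/T .$$
The slope is assumed known, and the number of factors $r$ must equal the number of averages $k$. JR restore normal inference with random weights, at a cost in power.

The closest later work is Pesaran and Xie (2023, 2026). Their statistic $CD^*$ corrects the bias analytically for principal components residuals. Its null theory assumes that $N/T$ has a finite positive limit and that the number of factors is known. It also needs a non-degeneracy condition, which fails with homoscedastic errors and pure time effects.

This paper obtains three results.

1. For $r=k$ we give an expansion and a limit law with no restriction on $N$ relative to $T$. A bounded error density is needed only outside the range $N=o(T^2)$. Inside that range, any $r\le k$ is allowed. The slope may be estimated.
2. Skewed errors add a bias of order $N/T^{3/2}$. As a result, JR's expansion can fail even when $R_{N,T}\to0$. We supply the missing term.
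3. A feasible correction of CD is asymptotically standard normal for $N=o(T^{3/2})$, however large $T$ is, and the exponent $3/2$ is sharp. With predetermined weights, the correction is valid for all $N,T\to\infty$ and all $r\le k$. We also derive its local power.

Several ingredients have precedents. Recentering and rescaling CD by an estimated variance is due to JR and to Pesaran and Xie, who also use local network alternatives to assess power. Deterministic weights appear in Boot and Juodis (2026), in a fixed-$T$ test for peer effects. Estimating weights on a separate sample goes back at least to Altonji and Segal (1996). Our variance iteration is a block version of iterating communalities in centroid factor analysis (Thurstone, 1947). Karabiyik, Reese and Westerlund (2017) analyze redundant averages, and Kaddoura (2026) the fixed-$N$ bias of CCE slopes. Paindaveine and Verdebout (2016) obtain a rate-free limit for the closely related Rayleigh statistic of independent uniform directions.

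Section 2 sets out the problem, Section 3 gives the expansion, and Section 4 the tests. Section 5 concludes. Proofs are in the Appendix.

**Notation.** $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_{op}$ the operator norm, and $\|X\|_p=(E\|X\|^p)^{1/p}$. A bar denotes an average over $i$, and $\|X\|_{av}=(N^{-1}\sum_i\|X_i\|^2)^{1/2}$. The Moore–Penrose inverse of $H$ is $H^+$, $M_D$ is the annihilator of $D$, and $\iota$ is a vector of ones. The symbol $\lesssim$ hides constants that do not depend on $i,t,N,T$. Limits are taken along any sequence of models with $\min(N,T)\to\infty$.

## 2 The testing problem

Let $Z_i=[y_i,X_i]$ be the $T\times k$ data matrix of unit $i$. The CCE model has the reduced form
$$Z_i=D\alpha_i+FC_i+U_i,\qquad i=1,\dots,N. \tag{1}$$
Here $D$ holds $d\ge0$ linearly independent observed common regressors, such as an intercept, and $F$ holds $r$ latent factors. The numbers $d$, $k$ and $0\le r\le k$ are fixed. Replacing $F$ by $M_DF$ changes only $\alpha_i$, on which no statistic below depends. We therefore set $D'F=0$ and $\alpha_i=0$.

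Let $P$ and $P_0$ project onto the columns of $[D,\bar Z]$ and $[D,F]$, with complements $M$ and $M_0$. For $\hat b=(1,-\hat\beta')'$ put
$$\hat\varepsilon_i=MZ_i\hat b,\qquad \hat\Omega_i=Z_i'MZ_i/T,\qquad \hat\sigma_i^2=\hat b'\hat\Omega_i\hat b .$$
With $\hat\rho_{ij}=\hat\varepsilon_i'\hat\varepsilon_j/(T\hat\sigma_i\hat\sigma_j)$, the statistic is
$$CD=\sqrt{\frac{2T}{N(N-1)}}\sum_{i<j}\hat\rho_{ij}=\kappa\,(\|s\|^2-T),\tag{2}$$
where $s=N^{-1/2}\sum_i\hat\varepsilon_i/\hat\sigma_i$ and $\kappa=\{N/(2T(N-1))\}^{1/2}$. As in the proof of JR's Theorem 2, the residuals are not demeaned again. If $D$ contains an intercept, they already have mean zero.

### 2.1 Heuristic discussion

The two extreme panel shapes raise different problems.

When $T$ is large, an error of order $1/N$ in the centering is multiplied by $\sqrt T$. We avoid such errors by centering at the exact finite-$N$ population projection of $Z_i$ on $\bar Z$.

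When $N$ is large, studentization matters. If $\eta_1,\dots,\eta_T$ are i.i.d. and standardized, then $\eta_t/(T^{-1}\sum_s\eta_s^2)^{1/2}$ has mean close to $-E\eta_t^3/(2T)$. Two independent series thus have expected uncentered correlation close to $(E\eta_t^3)^2/(4T^2)$. The CD statistic multiplies this by about $N\sqrt{T/2}$.

## 3 Asymptotic results

### 3.1 Assumptions and population quantities

We condition on factors and loadings. Fix $\delta>0$, and let $u_{it}'$ be row $t$ of $U_i$.

**Assumption 1 (Errors).** The $u_{it}$ are independent over $i$ and $t$, with mean zero, variance $\Sigma_i\ge\delta I$, and $E\|u_{it}\|^8\le1/\delta$.

**Assumption 2 (Factors and loadings).** If $r\geq1$, then $F'F/T\ge\delta I$, $\bar C\bar C'\ge\delta I$, and $N^{-1}\sum_i\|C_i\|^4\le1/\delta$.

There is no upper bound on $F$, so the factors may trend. Define
$$H=\frac NT\bar C'F'F\bar C,\qquad A=H+\bar\Sigma,\qquad \Gamma_i=A^{-1}\Big(\frac NT\bar C'F'FC_i+\Sigma_i\Big).$$
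Then $\Gamma_i=(E\bar Z'\bar Z)^{-1}E\bar Z'Z_i$ and $\bar\Gamma=I$. The population residual is $V_i=Z_i-\bar Z\Gamma_i$. Let $\Omega_i=EV_i'V_i/T$.

**Assumption 3 (Slope).** Either $\hat b=b=(1,-\beta')'$ for a known bounded $\beta$, or $\hat\beta$ is the pooled CCE estimator. In the second case $\hat b$ and $b$ minimize $\sum_ix'\hat\Omega_ix$ and $\sum_ix'\Omega_ix$, respectively, subject to $x_1=1$.

Put $\varepsilon_i=U_ib$, $\tau_i^2=b'\Sigma_ib$, $\eta_i=\varepsilon_i/\tau_i$ and $\sigma_i^2=b'\Omega_ib$. For nonrandom weights $w_i$ define
$$a_i=w_ib-\frac1N\sum_jw_j\Gamma_jb,\qquad \xi=\frac1{\sqrt N}\sum_iU_ia_i,$$
$$\omega=\frac1N\sum_ia_i'\Sigma_ia_i,\qquad c=\frac1N\sum_i\Sigma_ia_i,\qquad \ell=c'H^+c .$$
The coordinates of $\xi$ are independent with variance $\omega$. The number $\ell$ measures the factor variation left in the weighted residual sum. Since $b_1=1$,
$$\omega\ge\delta\|w-\bar w\|_{av}^2.\tag{3}$$
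Finally, with $0/0=0$, let
$$g_i=\sqrt T\,\frac{M_0\varepsilon_i}{\|M_0\varepsilon_i\|},\qquad h=\frac1{\sqrt N}\sum_iEg_i,\qquad m_3=\Big(\frac1N\sum_iE\eta_{it}^3\Big)_{t\le T}.$$

### 3.2 The main result

**Theorem 1.** *Let Assumptions 1–3 hold, set $w_i=1/\sigma_i$, and suppose that either*

*(a) $N/T^2\to0$, or*

*(b) $r=k$ and every $\varepsilon_{it}$ has a density bounded by $1/\delta$.*

*Put $\varrho=N^{-1/2}+T^{-1/2}+\mathbf 1\{r<k\}\sqrt N/T$, which tends to zero in both cases. Then:*

*(i) The statistic satisfies*
$$CD=\kappa\{\|\xi+h\|^2+T\ell-T\}+O_P\big(\varrho\,(1+\|h\|/\sqrt T)\big).$$

*(ii) In Euclidean norm, $h=-\frac{\sqrt N}{2T}M_0m_3+O(\sqrt N/T)$. Hence $\|h\|^2\lesssim N/T$. If the errors are symmetric, $h=0$.*

*(iii) If $\liminf\omega>0$, then*
$$\frac{CD-\kappa\{T(\omega+\ell-1)+\|h\|^2\}}{\sqrt{\omega^2+2\omega\|h\|^2/T}}\to_dN(0,1).$$

Case (b) places no restriction on $N$ and $T$. By (3), the condition in (iii) holds whenever the cross-section variance of $1/\sigma_i$ stays away from zero. Part (i) also covers homoscedastic errors.

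In JR's setting, $d=0$, $r=k$, $\beta$ is known and the $\eta_{it}$ are i.i.d. Their U-statistic and bias terms add up to
$$L^{JR}=\kappa\Big(\|\xi^{JR}\|^2-\frac1N\sum_i\|\eta_i\|^2\Big),$$
where $\xi^{JR}$ is $\xi$ with $(w_i,\Gamma_i)$ replaced by $(1/\tau_i,\bar C^{-1}C_i)$. Their Theorem 2 asserts that $CD=L^{JR}+O_P(R_{N,T})$.

**Corollary 1.** *In JR's setting, under Assumptions 1–2 and $N/T^2\to0$,*
$$CD=L^{JR}+\frac{(E\eta_{it}^3)^2}{4\sqrt2}\,\frac{\iota'M_F\iota}{T}\,\frac{N}{T^{3/2}}+O_P(R_{N,T}).$$

Take i.i.d. standard normal factors, skewed errors and $N\asymp T^{7/4}$. Then $R_{N,T}\to0$, but the middle term grows like $T^{1/4}$. The earlier expansion of (2) therefore needs this correction. JR's proof expands $(\hat\sigma_i\hat\sigma_j)^{-1}$ in each variance while holding the other at its true value, which drops the product of the two estimation errors.

**Remark 1.** If $D$ contains an intercept and skewness is constant over time, then $M_0m_3=0$. The new bias is then $O(N/T^{5/2})$. An intercept does not in general remove the leading term when skewness varies over time.

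## 4 Restoring standard normal inference

### 4.1 Analytic correction

We need to estimate $\omega+\ell$ with error $o_P(T^{-1/2})$. Using $\hat\Omega_i$ in place of $\Sigma_i$ leaves an error of order $1/N$, so we invert the exact relation between $\Omega_i$ and $\Sigma_i$.

Let $\psi(x)=1/\max(1-x,1/2)$ act on symmetric matrices through their eigenvalues. For an array $S=(S_1,\dots,S_N)$ of symmetric $k\times k$ matrices, define
$$\Psi(A,\bar S)=A^{-1/2}\,\psi(A^{-1/2}\bar SA^{-1/2})\,A^{-1/2},$$
$$K_i(S)=\frac1N\Big\{\Gamma_i'S_i+S_i\Gamma_i-\Gamma_i'\bar S\Gamma_i-(S_i-\bar S\Gamma_i)'\Psi(A,\bar S)(S_i-\bar S\Gamma_i)\Big\}.$$
Lemma 1 shows that $\Sigma_i=\Omega_i+K_i(\Sigma)$ holds exactly for large $N$, whatever the value of $r$.

Let $\hat K_i$ be the same map computed with
$$\hat A=N\bar Z'M_D\bar Z/T,\qquad \hat\Gamma_i=(\bar Z'M_D\bar Z)^{-1}\bar Z'M_DZ_i .$$
Start from $S_i=\hat\Omega_i$, iterate $S_i\leftarrow\hat\Omega_i+\hat K_i(S)$ for all $i$ simultaneously, and call the limit $\hat\Sigma_i$. It exists with probability tending to one (Lemma 5). For weights $\hat w_i$ put
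$$\hat a_i=\hat w_i\hat b-\frac1N\sum_j\hat w_j\hat\Gamma_j\hat b,\qquad \hat\omega=\frac1N\sum_i\hat a_i'\hat\Sigma_i\hat a_i,$$
$$\hat c=\frac1N\sum_i\hat\Sigma_i\hat a_i,\qquad \hat\ell=\hat c'\,\Psi\big(\hat A,\bar{\hat\Sigma}\big)\,\hat c .$$
The corrected statistic is
$$CD_C(\hat w)=\frac{\|N^{-1/2}\sum_i\hat w_i\hat\varepsilon_i\|^2-T(\hat\omega+\hat\ell)}{\hat\omega\sqrt{2T}} .$$
By (2), the choice $\hat w_i=1/\hat\sigma_i$ recenters and rescales the ordinary CD statistic.

**Theorem 2.** *Let Assumptions 1–3 hold, with $\hat w_i=1/\hat\sigma_i$, $w_i=1/\sigma_i$ and $\liminf\omega>0$. Suppose that $N=o(T^{3/2})$, or that $r=k$ and $N=o(T^2)$. Then*
$$CD_C(\hat w)-\frac{\|h\|^2}{\omega\sqrt{2T}}\to_dN(0,1).$$

The shift vanishes when $N=o(T^{3/2})$. By Theorem 1(ii), it does not vanish if $r=k$, $N\asymp T^{3/2}$ and $\|M_0m_3\|^2\asymp T$. The exponent is therefore sharp.

### 4.2 Predetermined weights

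The last restriction on $N$ disappears when the weights do not depend on the errors being tested. We treat size and local power together. Stack the $u_{it}$ into $u_t\in\mathbb R^{Nk}$ and suppose that
$$u_t=(I+T^{-1/2}L)u_t^0,\qquad \|L\|_{op}\le1/\delta,\qquad \max_i\|L_{ii}\|\to0.\tag{4}$$
Here $u^0$ satisfies Assumption 1, and $L_{ii}$ are the $k\times k$ diagonal blocks of the nonrandom matrix $L$. The null hypothesis is $L=0$. All nonrandom quantities of Section 3.1 keep their null values. Let $a$ stack the $a_i$, and let $\boldsymbol\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_N)$.

**Assumption 4 (Weights).** The $w_i$ are nonrandom and not all equal, and $N^{-1}\sum_i(w_i-\bar w)^4\le\|w-\bar w\|_{av}^4/\delta$.

**Theorem 3.** *Under (4) and Assumptions 2–4, for any $r\le k$ and with no restriction on the relative growth of $N$ and $T$,*
$$CD_C(w)-\sqrt2\,\frac{a'L\boldsymbol\Sigma a}{a'\boldsymbol\Sigma a}\to_dN(0,1).$$
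*In particular, $CD_C(w)\to_dN(0,1)$ under the null.*

No symmetry, density or heteroscedasticity condition is needed. By conditioning, the theorem also covers random weights that are independent of the errors and satisfy the bound in Assumption 4. One example is the ranks of residual variances from a few initial periods that are left out of the test.

**Remark 2.** Take $k=r=1$ and $C_i=\Sigma_i=1$, where the ordinary CD statistic is degenerate. Let the errors follow a spatial autoregression with coefficient $\theta/\sqrt T$. Suppose its weight matrix is row-normalized, has zero diagonal and bounded operator norm, and links units only within two regions of equal size. With a region dummy as $w$, Theorem 3 gives $CD_C(w)\to_dN(\sqrt2\,\theta,1)$.

## 5 Conclusion

The CD statistic of CCE residuals carries two incidental parameter biases. Estimating the factors produces the known bias of order $\sqrt T$. Estimating unit scales from skewed data produces a second bias of order $N/T^{3/2}$. Exact finite-$N$ centering removes the first, and predetermined weights remove the second.

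The results are asymptotic, and we report no simulations. Serial correlation and weak factors are not covered. The law of the uncorrected statistic with $r<k$ and $N\gtrsim T^2$ also remains open, although Theorem 3 provides a valid test there.

## Appendix: Proofs

### A.1 Notation

Throughout, $N$ and $T$ are large, and $E_0$ denotes expectation under $L=0$. An $O_P$ factor multiplying a unit-specific quantity never depends on $i$.

Let $\gamma_i=1+\|C_i\|$, so that $N^{-1}\sum_i\gamma_i^4\lesssim1$ and $\max_i\gamma_i^2\lesssim\sqrt N$. Put
$$\tilde F=F\bar C,\quad B_i=\Sigma_i-\bar\Sigma\Gamma_i,\quad W_i=V_i-U_i,\quad V_w=N^{-1/2}\sum_iw_iV_i,\quad \Delta=\hat b-b,$$
$$z=\big[D(D'D)^{-1/2},\ \sqrt{N/T}\,\bar ZA^{-1/2}\big],\qquad e=(NT)^{-1/2}+\mathbf 1\{r<k\}/T .$$
Then $P$ projects onto the columns of $z$, $E_0z'z=I$ and $E_0z'V_i=0$. Also $(\sqrt N+\sqrt T)e\lesssim\varrho$.

Besides the Rosenthal and Berry–Esseen inequalities, we use two published results.

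- **Latała (2005).** A $T\times N$ matrix with independent centered entries and uniformly bounded fourth moments has expected operator norm $O(\sqrt N+\sqrt T)$.
- **Rudelson and Vershynin (2015, Theorem 1.1).** Let a vector have independent coordinates with densities bounded by $K$. Its orthogonal projection onto any $n$-dimensional subspace has density at most $(CK)^n$, where $C$ is an absolute constant.

The lemmas in Section A.4 do not depend on the theorems.

### A.2 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** By Lemma 1, $\sigma_i$ and $\tau_i$ are bounded above and away from zero, $|\tau_i-\sigma_i|\lesssim\gamma_i^2/N$, and the $a_i$ are bounded.

*Step 1: oracle scales.* Let $\chi_i=\|M_0\eta_i\|^2/T$ and $\mathcal G=\{i:\chi_i\ge1/2\}$. Put $q_i=(\sigma_i\sqrt{\chi_i})^{-1}$ for $i\in\mathcal G$ and $q_i=0$ otherwise. We have $E\chi_i=1-(d+r)/T$, and Rosenthal's inequality gives $\|\chi_i-1\|_4\lesssim T^{-1/2}$. For every value of $\chi_i$,
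$$|\sigma_iq_i-1|\lesssim|\chi_i-1|,\qquad \sigma_iq_i=1-\tfrac12(\chi_i-1)+O\big((\chi_i-1)^2\big).\tag{5}$$
Hence
$$\Pr(i\notin\mathcal G)\lesssim T^{-2},\qquad\|q_i-w_i\|_4\lesssim T^{-1/2},\qquad|Eq_i-w_i|\lesssim T^{-1}.\tag{6}$$

Now $g_i=\sigma_iq_iM_0\eta_i+\mathbf 1\{i\notin\mathcal G\}g_i$ and $\|g_i\|\le\sqrt T$. For any unit vector $\theta$, Cauchy–Schwarz gives $E|\theta'M_0\eta_i|(\chi_i-1)^2\lesssim1/T$. So (5) yields, in norm,
$$Eg_i=-\tfrac12E[\chi_iM_0\eta_i]+O(1/T)=-\frac1{2T}M_0\big(M_{0,tt}E\eta_{it}^3\big)_{t\le T}+O(1/T).$$
Since $\sum_t(1-M_{0,tt})^2\le d+r$, we may replace $M_{0,tt}$ by one. This proves the expansion in (ii) and shows $\|Eg_i\|\lesssim T^{-1/2}$. Under symmetry, $Eg_i=0$ because $g_i$ is odd in $\varepsilon_i$.

Define the independent vectors
$$p_i=(q_i-w_i)M_0\varepsilon_i+\mathbf 1\{i\notin\mathcal G\}g_i=\frac{\tau_i}{\sigma_i}(g_i-M_0\eta_i)+\Big(1-\frac{\tau_i}{\sigma_i}\Big)\mathbf 1\{i\notin\mathcal G\}g_i .$$
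The second form gives $\|p_i\|\lesssim\sqrt T|\chi_i-1|$ and $\|Ep_i-Eg_i\|\lesssim\gamma_i^2/(N\sqrt T)$. Using also the first form and (6), we obtain for unit $\theta$
$$\|p_i\|_4\lesssim1,\qquad E(\theta'p_i)^2\lesssim1/T,\qquad N^{-1/2}\sum_iEp_i=h+O\big((NT)^{-1/2}\big).\tag{7}$$

*Step 2: units in $\mathcal G$.* With $E_i$ from Lemma 3,
$$\hat\sigma_i^2-\sigma_i^2\chi_i=(\tau_i^2-\sigma_i^2)(\chi_i-1)+b'E_ib+(\hat b'\hat\Omega_i\hat b-b'\hat\Omega_ib).$$
Each term is $O_P(e)$ in $\|\cdot\|_{av}$. The maximum over $i$ is therefore $O_P(\sqrt Ne)$, which is $o_P(1)$ under (a) and under (b). It follows that
$$\sum_{i\in\mathcal G}(1/\hat\sigma_i-q_i)^2=O_P(Ne^2).\tag{8}$$
Next, $\hat\varepsilon_i=M(U_i+W_i)\hat b$. Apply Latała's bound to each of the $k$ error components, and use $\sum_i\|W_i\|^2=O_P(T)$ from Lemma 2. This gives $\|[\hat\varepsilon_1,\dots,\hat\varepsilon_N]\|_{op}=O_P(\sqrt N+\sqrt T)$. Therefore
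$$N^{-1/2}\Big\|\sum_{i\in\mathcal G}(1/\hat\sigma_i-q_i)\hat\varepsilon_i\Big\|=O_P(\varrho).$$

*Step 3: units outside $\mathcal G$.* Under (a), by (6), there are no such units with probability tending to one.

Under (b), the Rudelson–Vershynin bound and the volume of a Euclidean ball give $\Pr(\chi_i\le x^2)\le(C'x)^{T-d-r}$ for a constant $C'$. Hence $E\chi_i^{-4}\lesssim1$, and $\nu_i=(\|U_i\|/\sqrt T+\gamma_i)\chi_i^{-1/2}$ satisfies $\|\nu_i\|_4\lesssim\gamma_i$. We have
$$\hat\varepsilon_i-M_0\varepsilon_i=(P_0-P)\varepsilon_i+MW_i\hat b+MU_i\Delta,$$
so Lemmas 2 and 3 give
$$\|\hat\varepsilon_i-M_0\varepsilon_i\|\big/\|M_0\varepsilon_i\|\le O_P(N^{-1/2})\,\nu_i .$$
Since $\max_i\nu_i=O_P(N^{1/4})$, all residual vectors are nonzero with probability tending to one. The inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$ now yields
$$N^{-1/2}\sum_{i\notin\mathcal G}\|\hat\varepsilon_i/\hat\sigma_i-g_i\|\le O_P(\sqrt T/N)\sum_{i\notin\mathcal G}\nu_i=O_P(1/T).$$
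The last step uses Hölder's inequality: $E\nu_i\mathbf 1\{i\notin\mathcal G\}\lesssim\gamma_iT^{-3/2}$.

*Step 4: linearization.* Since $Ms=s$, Steps 2 and 3 give
$$s=MN^{-1/2}\sum_i\Big\{w_iV_ib+p_i+(q_i-w_i)P_0\varepsilon_i+(q_i-w_i)W_ib+q_iV_i\Delta\Big\}+O_P(\varrho).$$
We bound the last three terms.

- The first contributes at most $N^{-1/2}\|MP_0\|\sum_i|q_i-w_i|\,\|P_0\varepsilon_i\|=O_P(T^{-1/2})$.
- By (6) and independence, $\sum_i(q_i-w_i)\Gamma_i$ and $\sum_i(q_i-w_i)B_i$ are $O_P(N/T+\sqrt{N/T})$. By Lemma 1(i), they multiply matrices of norm $O_P(\sqrt{T/N})$. The second term thus contributes $O_P(T^{-1/2}+N^{-1/2})$.
- Testing against unit vectors gives $\|Eq_iU_i\|=\|E(q_i-w_i)U_i\|\lesssim T^{-1/2}$. As $q_i$ is bounded, $N^{-1/2}\|\sum_iq_iV_i\|=O_P(\sqrt T+\sqrt{N/T})$. Since $\Delta=O_P(e)$, the third term contributes $O_P(\varrho)$.

Put $\tilde p_i=p_i-Ep_i$ and $\pi=N^{-1/2}\sum_i\tilde p_i$. By Lemma 1(iv) and (7),
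$$s=M(\xi+f+h+\pi)+O_P(\varrho).\tag{9}$$

*Step 5: the squared norm.* We have $\|\pi\|=O_P(1)$ by (7), and $\|P(\xi+f)\|=O_P(1)$ by Lemma 2. Note that $P_0h=0$, so $f'h=0$ and $E_0z'h=0$. Under (a), Lemma 2(i) gives $\|Ph\|=O_P(\|h\|/\sqrt T)=o_P(1)$. Under (b), $\|Ph\|\le\|P-P_0\|\,\|h\|=o_P(1)$. Dropping $M$ in (9) therefore changes the squared norm of the leading term by $O_P(1)$.

Variance calculations give $f'\xi=O_P(\sqrt{T/N})$ and, by (7), $\pi'(f+h)=O_P(\|f+h\|/\sqrt T)$.

It remains to bound $\pi'\xi=N^{-1}\sum_{i,j}\tilde p_i'U_ja_j$. The terms with $i\ne j$ are centered, have bounded variance, and are uncorrelated across distinct unordered pairs. They contribute $O_P(1)$. A term with $i=j$ has variance $O(T)$ and mean
$$E[(q_i-w_i)\,\varepsilon_i'M_0U_ia_i]+E[\mathbf 1\{i\notin\mathcal G\}g_i'U_ia_i]=O(1).$$
Here we used (6) and the fact that $\varepsilon_i'M_0U_ia_i$ has mean $O(T)$ and variance $O(T)$. Thus $\pi'\xi=O_P(1+\sqrt{T/N})$.

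Since $\|\xi\|=O_P(\sqrt T)$ and $\varrho\sqrt T\ge1+\sqrt{T/N}$, these bounds combine to
$$\|s\|^2=\|\xi+h\|^2+T\ell+O_P\big(\varrho(\sqrt T+\|h\|)\big).\tag{10}$$
Together with (2), this proves (i). Lemma 4 then gives (iii). ∎

**Proof of Corollary 1.** For $r=k$ we have $\|A^{-1}\|\lesssim1/N$, so (12) below gives $\|\Gamma_i-\bar C^{-1}C_i\|\lesssim\gamma_i/N$. Also $|w_i-1/\tau_i|\lesssim\gamma_i^2/N$. Hence $\|\xi-\xi^{JR}\|=O_P(\sqrt T/N)$, and
$$\|\xi\|^2+T\ell=\|\xi^{JR}\|^2+O_P(T/N).$$
Moreover, $N^{-1}\sum_i\|\eta_i\|^2=T+O_P(\sqrt{T/N})$ and $h'\xi=O_P(\sqrt{N/T})$. By Theorem 1(ii),
$$\|h\|^2=N(E\eta_{it}^3)^2\,\iota'M_F\iota/(4T^2)+O(N/T^{3/2}).$$
Substitute these into Theorem 1(i), and note that $N/T^2\le\sqrt N/T$ eventually. ∎

### A.3 Proofs of Theorems 2 and 3

We have $\sum_i\hat\varepsilon_i=0$, and both $\hat\Gamma_i$ and $\Gamma_i$ average to $I$. The statistic and the drift in Theorem 3 are therefore invariant to shifting and rescaling the weights. For that theorem we take $\bar w=0$ and $\|w\|_{av}=1$, so that $\omega\ge\delta$ by (3). In both theorems, $N^{-1}\sum_i\|a_i\|^4\lesssim1$.

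We first show that, in both theorems,
$$\hat\omega-\omega=o_P(T^{-1/2}),\qquad\hat\ell-\ell=o_P(T^{-1/2}).\tag{11}$$

Let $\dot w_i=\hat w_i-w_i$. In Theorem 3 this is zero. In Theorem 2, the $a_i$ are bounded and all units lie in $\mathcal G$ with probability tending to one. Then (6) and (8) give
$$\max_i|\dot w_i|=O_P(1),\qquad\|\dot w\|_{av}=O_P(T^{-1/2}),\qquad N^{-1}\sum_i\dot w_ix_i=o_P(T^{-1/2})$$
for any nonrandom $x_i$ with $\|x\|_{av}\lesssim1$.

Write $\hat a_i-a_i=\dot w_ib-v+n_i$, where
$$v=\frac1N\sum_j\hat w_j(\hat\Gamma_j-\Gamma_j)\hat b,\qquad n_i=\hat w_i\Delta-\frac1N\sum_j\Gamma_j(\hat w_j\Delta+\dot w_jb).$$
By Lemma 3, $\|n_i\|\le(1+|w_i|)\,o_P(T^{-1/2})$.

By (13) below and $z'V_w=O_P(1)$, the part of $A^{1/2}v$ due to $w$ is $O_P(T^{-1/2})$. By Cauchy–Schwarz, the part due to $\dot w$ is $O_P(\sqrt N/T)$. Lemma 1 gives $\|A^{-1/2}c\|\lesssim N^{-1/2}$. Hence
$$|v'c|+N^{-1/2}\|v\|=o_P(T^{-1/2}),\qquad\|v\|^2=o_P(T^{-1/2}).$$
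In Theorem 2, the second bound uses either $N=o(T^{3/2})$ or, when $r=k$, $\|A^{-1}\|\lesssim1/N$.

Now expand
$$\hat\omega=\frac1N\sum_ia_i'\hat\Sigma_ia_i+\frac2N\sum_i(\hat a_i-a_i)'\hat\Sigma_ia_i+\frac1N\sum_i(\hat a_i-a_i)'\hat\Sigma_i(\hat a_i-a_i).$$

- The first sum is $\omega+o_P(T^{-1/2})$ by Lemmas 5 and 2(iii).
- In the second, replacing $\hat\Sigma_i$ by $\Sigma_i$ costs $\|\hat\Sigma-\Sigma\|_{av}\,o_P(1)=o_P(T^{-1/2})$. What remains is $o_P(T^{-1/2})$ by the bounds on $\dot w_i$, $v'c$ and $n_i$.
- The third is $\lesssim N^{-1}\sum_i(\dot w_i^2+\|v\|^2+\|n_i\|^2)\|\hat\Sigma_i\|=o_P(T^{-1/2})$. For the part involving $\dot w_i$, use the bound $\|\dot w\|_{av}^2+\max_i|\dot w_i|\,\|\dot w\|_{av}\|\hat\Sigma-\Sigma\|_{av}=O_P(1/T)$.

The same bounds give $\|\hat c-c\|=O_P(T^{-1/2}+\|v\|)$. By (14) below and Lemma 1(ii),
$$|\hat\ell-\ell|\le O_P(1)\big\{N^{-1/2}\|\hat c-c\|+\|\hat c-c\|^2+N^{-1}T^{-1/2}\big\}=o_P(T^{-1/2}).$$
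This proves (11).

**Theorem 2.** Here $\|h\|^2=o(T)$. By (10) and (11), the numerator of $CD_C(\hat w)$ is $\|\xi+h\|^2-T\omega+o_P(\sqrt T)$. It is $O_P(T)$, so replacing $\hat\omega$ by $\omega$ in the denominator costs $o_P(1)$. Lemma 4 completes the proof. ∎

**Theorem 3.** By Lemmas 2 and 3, $N^{-1/2}\sum_iw_i\hat\varepsilon_i=MV_w\hat b=M(\xi+f)+o_P(1)$. As $\|P(\xi+f)\|=O_P(1)$ and $f'\xi=O_P(\sqrt{T/N})$, its squared norm is $\|\xi\|^2+T\ell+o_P(\sqrt T)$. By (11),
$$CD_C(w)=\frac{\|\xi\|^2-T\omega}{\omega\sqrt{2T}}+o_P(1).$$
Under (4), $E\|\xi\|^2=T\omega+2\sqrt T\,a'L\boldsymbol\Sigma a/N+O(1)$, and $N\omega=a'\boldsymbol\Sigma a$. Apply Lemma 4 with $h=0$. ∎

### A.4 Auxiliary lemmas

The lemmas hold under (4) and Assumptions 2–3, for nonrandom weights with $N^{-1}\sum_iw_i^4\lesssim1$.

**Lemma 1.**

*(i) $W_i=-\bar U\Gamma_i-\tilde FH^+B_i$, with $\|\Gamma_i\|+\|B_i\|\lesssim\gamma_i$ and $\|\tilde FH^+\|^2\lesssim T/N^2$. The vector $c$ and the columns of $B_i$ lie in $\operatorname{col}(H)$.*

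*(ii) For $x,y\in\operatorname{col}(H)$, we have $x'\Psi(A,\bar\Sigma)y=x'H^+y$ and $\|A^{-1/2}x\|^2\lesssim\|x\|^2/N$.*

*(iii) $\Sigma_i=\Omega_i+K_i(\Sigma)$ and $\|K_i(\Sigma)\|\lesssim\gamma_i^2/N$. Hence the eigenvalues of $\Omega_i$ are bounded above and away from zero, and $b$ is bounded.*

*(iv) $E_0\|V_w\|^2\lesssim T$ and $V_wb=\xi+f$, where $f=-\sqrt N\tilde FH^+c$ satisfies $\|f\|^2=T\ell\lesssim T/N$.*

*Proof.* Let $G_i=\bar C'(\bar C\bar C')^{-1}C_i$, or zero if $r=0$. Then $FC_i=\tilde FG_i$ and $H=N\tilde F'\tilde F/T$. The nonzero eigenvalues of $H$ are at least $\delta^2N$, and $A\ge\delta I$. From $A\Gamma_i=HG_i+\Sigma_i$ we get
$$\Gamma_i=G_i+A^{-1}(\Sigma_i-\bar\Sigma G_i),\qquad B_i=H(\Gamma_i-G_i).\tag{12}$$
Since $\tilde FH^+H=\tilde F$ and $c=N^{-1}\sum_iw_iB_ib$, part (i) follows.

For (ii), let $Q=A^{-1/2}HA^{-1/2}=I-A^{-1/2}\bar\Sigma A^{-1/2}$. Its nonzero eigenvalues lie between $\delta^2N/(\delta^2N+\|\bar\Sigma\|)\ge1/2$ and $1$. So $\psi(I-Q)$ agrees with $Q^+$ on $\operatorname{col}(Q)$. Write $x=Hx_0$ and $y=Hy_0$. Then $A^{-1/2}x=QA^{1/2}x_0$, and
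$$x'\Psi(A,\bar\Sigma)y=x_0'A^{1/2}QA^{1/2}y_0=x'H^+y .$$
Because $Q^2\le Q$, also $\|A^{-1/2}x\|^2\le x'H^+x\lesssim\|x\|^2/N$.

By (i),
$$\Omega_i=\Sigma_i-N^{-1}\big(\Gamma_i'\Sigma_i+\Sigma_i\Gamma_i-\Gamma_i'\bar\Sigma\Gamma_i-B_i'H^+B_i\big).$$
With (ii), this proves (iii). Summing $U_i+W_i$ with weights $w_i$ proves (iv). ∎

**Lemma 2.**

*(i) Let $Y=Y_0+\sum_iU_ix_i$ with $Y_0\in\mathbb R^T$ and $x_i\in\mathbb R^k$ nonrandom, and let $\tilde Y$ have the same form. Then*
$$\|Y'\tilde Y-E_0Y'\tilde Y\|_4\lesssim\big(E_0\|Y\|^2\,E_0\|\tilde Y\|^2/T\big)^{1/2}.$$

*(ii) We have $z'z=I+O_P(T^{-1/2})$, $\|z'V_i\|_4+\|z'V_w\|_4+\|P_0U_i\|_4\lesssim1$, and $\|V_w\|=O_P(\sqrt T)$. Also $\|W_i\|\le\gamma_iO_P(\sqrt{T/N})$ and $\|MP_0\|=O_P(N^{-1/2})$. If $r=k$, then $\|P-P_0\|=O_P(N^{-1/2})$.*

*(iii) For nonrandom $x_i,y_i\in\mathbb R^k$ whose norms have bounded average fourth powers,*
$$N^{-1}\sum_ix_i'(U_i'U_i/T-\Sigma_i)y_i=o_P(T^{-1/2}).$$
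*Under the null, this is $O_P((NT)^{-1/2})$.*

*Proof.* (i) Stack the $x_i$ into $x$. Rosenthal's inequality over $i$ gives $\|x'u_t\|_8\lesssim\|x\|$. The covariance of $x'u_t$ and $\tilde x'u_t$ differs from its null value by $O(\|x\|\|\tilde x\|/\sqrt T)$. Rosenthal's inequality over $t$ then bounds the left side by a multiple of
$$\sqrt T\|x\|\|\tilde x\|+\|Y_0\|\|\tilde x\|+\|\tilde Y_0\|\|x\| .$$
Finally, $E_0\|Y\|^2\ge\|Y_0\|^2+\delta T\|x\|^2$.

(ii) The first three claims follow from (i), column by column. The bound on $W_i$ follows from Lemma 1(i) and $\|\bar U\|=O_P(\sqrt{T/N})$. Since $M\bar Z=0$, we have $MF=-M\bar U\bar C'(\bar C\bar C')^{-1}$. With $MD=0$, this gives $\|MP_0\|\lesssim\|\bar U\|/\sqrt T$. If $r=k$ and $z'z$ is invertible, the two projections have equal rank, so $\|P-P_0\|^2=2\|MP_0\|^2$.

(iii) Under the null this is a variance calculation. Under (4), $\|u_{it}-u_{it}^0\|_4\lesssim T^{-1/2}$, and $\operatorname{Var}u_{it}=\Sigma_i+o(T^{-1/2})$ uniformly. So $N^{-1}\sum_ix_i'u_{it}u_{it}'y_i$ differs from its null counterpart by a variable with mean $o(T^{-1/2})$ and variance $O(1/T)$. These differences are independent over $t$, and averaging them proves the claim. ∎

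**Lemma 3.** *We have $\hat\Omega_i=\Omega_i+(U_i'M_0U_i/T-\Sigma_i)+E_i$ with $\|E\|_{av}=O_P(e)$. Moreover, $\Delta=o_P(T^{-1/2})$, and $\Delta=O_P(e)$ under the null.*

*Proof.* Let $J_i=U_i'W_i+W_i'U_i+W_i'W_i$. Since $MZ_i=MV_i$,
$$TE_i=(J_i-E_0J_i)+(U_i'P_0U_i-V_i'PV_i).$$
As $E_0\|W_i\|^2\lesssim T\gamma_i^2/N$, Lemma 2(i) gives $\|J_i-E_0J_i\|_4\lesssim\gamma_i\sqrt{T/N}$.

The second bracket is $O_P(1)$ in $\|\cdot\|_{av}$, because $\|PV_i\|\le O_P(1)\|z'V_i\|$. This suffices when $r<k$. If $r=k$, its norm is at most
$$(\|PV_i\|+\|P_0U_i\|)(\|W_i\|+\|P-P_0\|\|U_i\|).$$
By Lemma 2(ii) and Cauchy–Schwarz, this is $O_P(\sqrt{T/N})$ in $\|\cdot\|_{av}$. The first claim follows.

Averaging over $i$ and using Lemma 2(iii) gives $N^{-1}\sum_i\hat\Omega_i=\bar\Omega+o_P(T^{-1/2})$. Under the null, $N^{-1}\sum_iU_i'P_0U_i=(d+r)\bar\Sigma+O_P(N^{-1/2})$. Since $\bar\Sigma-\bar\Omega=O(1/N)$, we then have
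$$N^{-1}\sum_i\hat\Omega_i=\{1-(d+r)/T\}\,\bar\Omega+O_P(e).$$
The minimizer in Assumption 3 is invariant to scaling the matrix and is Lipschitz near $\bar\Omega$. Both rates for $\Delta$ follow. ∎

**Lemma 4.** *If $\liminf\omega>0$, then for any nonrandom $h\in\mathbb R^T$,*
$$\frac{\|\xi+h\|^2-E\|\xi\|^2-\|h\|^2}{\sqrt{2T\omega^2+4\omega\|h\|^2}}\to_dN(0,1).$$

*Proof.* The $\xi_t$ are independent and centered, with bounded eighth moments. Under the null, each is within Kolmogorov distance $O(N^{-1/2})$ of $N(0,\omega)$, by Berry–Esseen. Alternative (4) moves each by $O(T^{-1/2})$ in $L^4$.

Quantile coupling, carried out independently for each $t$, therefore gives i.i.d. $\zeta_t\sim N(0,\omega)$ with $\max_t\|\xi_t-\zeta_t\|_4\to0$. Then $\operatorname{Var}(\|\xi\|^2-\|\zeta\|^2)=o(T)$ and $\operatorname{Var}(h'(\xi-\zeta))=o(1)\|h\|^2$. So we may replace $\xi$ by $\zeta$. By rotation, the numerator is then distributed as $2\|h\|\zeta_1+\sum_t(\zeta_t^2-\omega)$. Drop the term $t=1$ from the sum and apply the central limit theorem. ∎

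**Lemma 5.** *The iteration defining $\hat\Sigma$ converges with probability tending to one, and*
$$\big\|(\hat\Sigma_i-U_i'U_i/T)_i\big\|_{av}=o_P(T^{-1/2}),\qquad\|\hat\Sigma-\Sigma\|_{av}=O_P(T^{-1/2}).$$

*Proof.* Regressing $Z_i=\bar Z\Gamma_i+V_i$ on $z$ gives
$$A^{1/2}(\hat\Gamma_i-\Gamma_i)=\sqrt{N/T}\,[0,I_k](z'z)^{-1}z'V_i .\tag{13}$$
Hence $N^{-1}\sum_i\|\hat\Gamma_i-\Gamma_i\|^4=O_P(N^2/T^2)$.

By Lemma 2(ii), $\Lambda=(A^{-1/2}\hat AA^{-1/2})^{-1/2}=I+O_P(T^{-1/2})$. The matrix $A^{-1/2}\Lambda$ equals $\hat A^{-1/2}$ times an orthogonal matrix. Therefore
$$\Psi(\hat A,\bar S)=A^{-1/2}\Lambda\,\psi(\Lambda A^{-1/2}\bar SA^{-1/2}\Lambda)\,\Lambda A^{-1/2}.\tag{14}$$
The function $\psi$ is bounded by 2 and has Lipschitz constant 4. Writing $\psi(X)-\psi(Y)$ in the eigenbases of symmetric $X$ and $Y$ shows that $\|\psi(X)-\psi(Y)\|\le4\|X-Y\|$. It follows that
$$\|\hat K_i(\Sigma)-K_i(\Sigma)\|\le\frac{O_P(1)}N\Big(\gamma_i\|\hat\Gamma_i-\Gamma_i\|+\|\hat\Gamma_i-\Gamma_i\|^2+\gamma_i^2T^{-1/2}\Big).$$
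This is $O_P((NT)^{-1/2}+T^{-1})$ in $\|\cdot\|_{av}$. Let $\mathcal T_i(S)=\hat\Omega_i+\hat K_i(S)$. Lemmas 1(iii), 2 and 3 now give
$$\big\|(\mathcal T_i(\Sigma)-U_i'U_i/T)_i\big\|_{av}=o_P(T^{-1/2}),\qquad\|\mathcal T(\Sigma)-\Sigma\|_{av}=O_P(T^{-1/2}).\tag{15}$$

Take $S$ and $\tilde S$ in the ball $\mathcal B=\{S:\|S-\Sigma\|_{av}\le1\}$, and let $\mu_i=1+\|\hat\Gamma_i\|+\|S_i\|+\|\tilde S_i\|$. By (14),
$$\|\hat K_i(S)-\hat K_i(\tilde S)\|\le\frac{O_P(1)}N\Big(\mu_i\|S_i-\tilde S_i\|+\mu_i^2\|S-\tilde S\|_{av}\Big).$$
On $\mathcal B$ we have $\sum_i\|S_i\|^2\lesssim N$, and so $\sum_i\|S_i\|^4\lesssim N^2$. Hence, uniformly on $\mathcal B$,
$$\max_i\mu_i=O_P(\sqrt N+N/\sqrt T),\qquad\|(\mu_i^2)_i\|_{av}=O_P(\sqrt N+N/T).$$
Thus $\mathcal T$ has Lipschitz constant $O_P(N^{-1/2}+T^{-1/2})$ on $\mathcal B$.

With probability tending to one, $\mathcal T$ is therefore a contraction of $\mathcal B$ into itself, and $\hat\Omega\in\mathcal B$. The iteration then converges to the unique fixed point $\hat\Sigma$ in $\mathcal B$, and
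$$\|\hat\Sigma-\mathcal T(\Sigma)\|_{av}\le o_P(1)\,\|\hat\Sigma-\Sigma\|_{av}.$$
Together with (15), this proves both rates. ∎
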